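\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Id{\mathrm{Id}}
\def\one{\mathbf{1}}
\def\Lift{\textsc{Lift}}
\def\Split{\textsc{Split}}
\def\Clean{\textsc{Clean}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning sparse halfspaces from few labels\\ without distributional assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study PAC learning of $t$-sparse halfspaces in $\R^d$ from noiseless labels, when both the unlabeled distribution and the support of the target are arbitrary. For every fixed $\alpha>0$, we give a learner whose label complexity is quasi-polynomial in $t$, $\ln d$ and the bit length of the features. Its running time is $d^{\alpha t+O(1)}$ times a polynomial in the number of labels. For every fixed $t$, the factor $d^{\alpha t+O(1)}$ can be replaced by $d^{C}$ for a universal constant $C$. In contrast, earlier algorithms for this problem need time $d^{\Omega(t)}$, or $d^{\Omega(1)}$ labels, or a number of labels exponential in $t$ and the bit length.
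\end{abstract}

\section{Introduction}

Labels are expensive, and in high dimensions most features are often irrelevant to them. Attribute efficient learning \citep{L88,B90} asks whether an efficient learner can pay mainly for the relevant features. Its central example is the class of $t$-sparse halfspaces in $\R^d$. About $t\ln d$ labels suffice to learn this class to constant error, but the algorithm that achieves this tries all $\binom dt$ supports.

The search can be avoided when the unlabeled data are well behaved. \citet{Z18} gives a polynomial time active learner that uses $t\cdot\polylog(d,\frac1\epsilon)$ labels under isotropic log-concave distributions, and asks for algorithms that work under broader distributions. For arbitrary distributions much less is known \citep{F14}. Linear programming needs about $d$ labels. Winnow needs a margin, which can be $t^{-\Omega(t)}$ on the Boolean cube \citep{H94}, and $1/\poly(d)$ for $t=2$ when features have $O(\ln d)$ bits.

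This raises the following question: is time $d^{\Omega(t)}$ necessary for learning sparse halfspaces from few labels, if we assume neither a nice distribution nor a large margin?

We show that it is not. Suppose the features are $b$-bit integers. For every $k\in\{2,\ldots,t\}$, our algorithm learns $t$-sparse halfspaces under every distribution from
\[
n=\exp\!\Big(2^{O(k^2)}\ln^k(tb\ln d)\Big)\cdot\tilde O\big(\tfrac1\epsilon\big)
\ \text{ labels, in time }\ d^{O(t/k)}\poly(n).
\]
Two choices of $k$ are of particular interest.
\begin{enumerate}
\item If $k$ is a large constant, the exponent of exhaustive search is divided by an arbitrarily large constant, and the label complexity is quasi-polynomial in the optimal one and in $b$. To our knowledge this is new already on $\{0,1\}^d$.
\item If $k=t$ is fixed, the exponent of $d$ does not depend on $t$. For $b=\polylog(d)$ and constant $\epsilon$, the label complexity is $\exp(\poly(\ln\ln d))$.
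\end{enumerate}
The learner is passive and improper. In general, label queries cannot remove the factor $\frac1\epsilon$, even in the plane \citep{D05}. Under log-concave distributions with a known, possibly very ill-conditioned covariance, we also obtain an active learner whose label complexity is quasi-polynomial in $\ln\frac1\epsilon$.

From a technical perspective, we write the values of the target on a sample as a sum of $k$ vectors, each from one of $d^{\lceil t/k\rceil}$ known subspaces. The signs of the sum may be uncorrelated with every summand, for two reasons. The summands may nearly cancel, and a few examples may carry nearly all of their norm. We treat both by one iteration, which moves directions shared by many candidate subspaces into common low-dimensional spaces, and erases examples of high leverage. When two summands interact in a way that few candidates share, a random walk partitions the candidates into small groups and keeps the two together with good probability. Unless one of the test vectors produced along the way correlates with the labels, all summands shrink to nearly zero, which is impossible.

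\section{Related work}

\paragraph{Attribute efficient learning of halfspaces.}
Under isotropic log-concave distributions, the results of \citet{ABHZ16} and \citet{Z18} have been extended to all bounded noise rates \citep{ZSA20} and to malicious noise \citep{SZ21}. \citet{LS07} treat unconcentrated distributions on the cube. Without distributional assumptions, \citet{KS06} learn the subclass of length-$t$ decision lists from $2^{\tilde O(t^{1/3})}\ln d$ examples in time $d^{\tilde O(t^{1/3})}$. Our result assumes noiseless labels. For agnostic learning of sparse halfspaces, \citet{GKK20} prove a $(d/t)^{\Omega(t)}$ lower bound for correlational statistical queries. Table~\ref{tab:comp} compares the most relevant algorithms.

\paragraph{Sparse linear regression.}
The closest work in spirit is the feature adaptation framework of \citet{KKMR23}, which builds new features that correlate with every sparse linear function. For Gaussian designs with arbitrary covariance and constant $t$, they obtain time $\tilde O(d^{t-\Omega(1/t)})$. \citet{CMS25} give a polynomial time algorithm for arbitrary designs and a random support, and ask about time $d^{o(t)}$ for worst-case supports. These works control squared error. This does not control classification error, since the target can be exponentially smaller than its standard deviation on most examples.

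\paragraph{Techniques we build on.}
The reduction from learning to distinguishing true labels from random ones is due to \citet{V17}; see also \citet{KL18}. Removing examples of high leverage goes back to \citet{BFKV98}. Our Lemma~\ref{lem:color} follows the principle of \citet{ABS10} that many large eigenvalues force small non-expanding sets. Its $\ln\ln$ walk length is modeled on log-Sobolev mixing bounds \citep{DS96}, and it rounds by correlated sampling \citep{KT02}. We also use Hedge and boosting \citep{FS97}, and sample compression \citep{LW86}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Distribution & Label complexity & Time factor\\
\midrule
\citet{Z18} & isotropic log-concave & $t\polylog(d)$ & $d^{O(1)}$\\
Exhaustive search & arbitrary & $O(t\ln d)$ & $d^{t+O(1)}$\\
Linear programming & arbitrary & $O(d)$ & $d^{O(1)}$\\
Winnow \citep{L88} & arbitrary & $2^{O(t(b+\ln t))}\ln d$ & $d^{O(1)}$\\
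This work, $2\le k\le t$ & arbitrary & $\exp(2^{O(k^2)}\ln^k(tb\ln d))$ & $d^{O(t/k)}$\\
\bottomrule
\end{tabular}
\caption{Learning $t$-sparse halfspaces to constant error from noiseless labels. The last four rows assume $b$-bit features. The running time is the last column times a polynomial in $b$ and the label complexity.}
\label{tab:comp}
\end{table}

\section{Preliminaries}

The learner draws labeled examples from a distribution $D$ over $\R^d\times\{-1,+1\}$, with marginal $D_X$. It must output a classifier $f$ with $\P_D(f(x)\ne y)\le\epsilon$, with probability at least $1-\delta$. We assume $d\ge4$ and $2\le t\le d$.

\begin{definition}\label{def:r}
$D$ is {\em $t$-sparse realizable with precision $B\ge1$} if there are a $t$-sparse $u\in\R^d$ and $u_0\in\R$ such that, almost surely,
\[ y(u\cdot x+u_0)\ge1\qquad\text{and}\qquad |u_0|+\textstyle\sum_i|u_ix_i|\le2^B. \]
\end{definition}

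For features of finite precision this is no restriction. Suppose $x\in\{-2^b,\ldots,2^b\}^d$ is labeled by any $t$-sparse halfspace. On the support of that halfspace, the constraints $y(u\cdot x+u_0)\ge1$ form a finite feasible system with integer coefficients and $t+1$ unknowns. By Cramer's rule it has a solution whose entries are at most $(t+1)!\,2^{b(t+1)}$ in absolute value. So Definition~\ref{def:r} holds with $B=O(t(b+\ln t))$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The standard basis vectors are $e_p$, and $\one_S$ is the indicator vector of $S$. Products of vectors in $\R^m$ are entrywise. All projectors are orthogonal. Running times are measured in exact real arithmetic, with symmetric eigendecomposition counted as a polynomial time operation.

\section{Algorithm}\label{sec:alg}

Our main routine, Algorithm~\ref{alg:main}, receives $m$ unlabeled examples as the rows of an $m\times d$ matrix. It outputs vectors in $\R^m$, which we call {\em tests}. A test $\phi$ {\em fires} on $y\in\{-1,+1\}^m$ if $|\ip\phi y|>\tau\|\phi\|$. The aim is to output a test that fires on the true labels. Appendix~\ref{sec:params} fixes $m$, $\tau$, the thresholds $\theta_j$, and the rapidly increasing integers $r_1<R_2<r_2<\cdots<R_k<r_k$.

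Let $s=\lceil t/k\rceil$ and $N=d^s$. Index the $s$-tuples of columns by $a\in[N]$, and let $V_a\subseteq\R^m$ be the span of tuple $a$ and the all-ones vector. Put $B'=B+\log_2m$. If the examples and their labels $y$ come from a distribution as in Definition~\ref{def:r}, then dividing the support of $u$ into $k$ groups gives
\begin{equation}\label{eq:target}
G=g_1+\cdots+g_k,\qquad g_i\in V_{a_i},\qquad \|g_i\|\le2^{B'},\qquad y_pG_p\ge1\ \text{ for all }p\in[m].
\end{equation}

\paragraph{Cells.}
A {\em token} is a pair $(i,a)\in[k]\times[N]$; it stands for the guess $a_i=a$. The letters $I,J,K$ denote nonempty subsets of $[k]$. For each $I$ we maintain a partition of $I\times[N]$ into {\em $I$-cells}, which have {\em level} $|I|$. Cells of different partitions are regarded as different objects. The partitions are nested: if $I\subseteq K$, each $I$-cell $v$ is contained in a $K$-cell, denoted $v^K$. We write $|c|_i$ for the number of tokens of the form $(i,a)$ in $c$.

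Each cell $c$ carries a subspace $L_c\subseteq\R^m$ and a set $O_c\subseteq[m]$ of {\em erased} rows. Let $P_c$ be the projector onto $L_c$, and $E_c$ the projector onto the coordinates in $O_c$. Initially each token $(i,a)$ is an $\{i\}$-cell with subspace $V_a$. For $|I|\ge2$ there is initially a single $I$-cell, with subspace $\{0\}$. The sets $O_c$ start empty and obey the following rule.
\begin{quote}
{\em Erasure rule.} At the start, and whenever $L_c$ changes, add to $O_c$ every row $p$ with $\|P_ce_p\|^2>r_j^{-2}$, where $j$ is the level of $c$.
\end{quote}

\paragraph{Popular directions.}
Let $I\subsetneq K$, let $c$ be a $K$-cell, and let $i=\min I$. If $|c|_i>0$, give each $I$-cell $v\subseteq c$ the weight $\pi(v)=|v|_i/|c|_i$, and put $S_{I,c}=\sum_v\pi(v)P_v$. Let $H_{I,c}$ be the projector onto the span of the eigenvectors of $S_{I,c}$ with eigenvalue greater than $1/R_{|K|}$. If $|c|_i=0$, put $H_{I,c}=0$.

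\paragraph{The operation $\Lift(\ell)$.}
For every $I$ of size $\ell$ and every $I$-cell $v$, compute from the current state
\begin{equation}\label{eq:A}
A_v=2^{-k-1}\Big(E_v+\sum_{K\supsetneq I}\big(P_{v^K}+E_{v^K}+H_{I,v^K}\big)\Big).
\end{equation}
Note that $0\preceq A_v\preceq\Id$. View $P_vA_vP_v$ as an operator on $L_v$. Let $F_v$ be the projector onto the span of its eigenvectors with eigenvalue at most $\theta_\ell$, and define $\rho_v\in\R^m$ by $\rho_v(p)=\|F_ve_p\|$. Then do the following, using the operators just computed.
\begin{enumerate}
\item For every cell $v$ of level $\ell$, every cell $z$ of any level, and every vector $e$ of an orthonormal basis of $L_z$, output the test $\rho_v\,e\,\one_{[m]\setminus(O_v\cup O_z)}$.
\item For every cell $v$ of level $\ell$, replace $L_v$ by $(\Id-A_v)L_v$.
\item For every $I$ of size $\ell$, every $K\supsetneq I$ and every $K$-cell $c$, add the range of $H_{I,c}$ to $L_c$.
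\end{enumerate}

\paragraph{The operation $\Split(I,J)$.}
This operation uses the following lemma, proved in Appendix~\ref{sec:color}.

\begin{lemma}\label{lem:color}
Let $M\ge2$, $0<\gamma,\lambda\le\frac12$, $h=\lceil\gamma^{-1}\ln\ln(4M)\rceil$ and $R\ge\lambda^{-320h/\gamma}$. Let $U,Z$ be disjoint sets of size at most $M$, and let $\pi$ be a distribution on $U$ with $\pi(v)\ge1/M$ for all $v$. Let $(\psi_v)_{v\in U\cup Z}$ be vectors of norm at most $1$ such that $\ip{\psi_v}{\psi_{v'}}\ge0$ for $v,v'\in U$, and $\|\E_{v\sim\pi}\psi_v\|^2\le1/R$.

Call $(v,z)\in U\times Z$ an {\em edge} if $\ip{\psi_v}{\psi_z}\ge\lambda$. Given a coloring of $U\cup Z$, let $w$ be the $\pi$-mass of the color class of $v$. The {\em gain} of the edge is $w^{-\gamma}-1$ if $v$ and $z$ have the same color, and $0$ otherwise. Then one can sample in polynomial time a coloring under which every edge has expected gain at least $1/\lambda$.
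\end{lemma}

Let $I,J$ be incomparable, $K=I\cup J$ and $r=r_{|K|-1}$. We process each $K$-cell $c$ with $|c|_{\min I}>0$ separately. Let $U$ consist of its $I$-cells of positive weight, and $Z$ of its $J$-cells. With $Q=\Id-H_{I,c}$, put
\[ \psi_v=QP_vQ/r^{1/2}\quad(v\in U),\qquad \psi_z=(P_z+E_z)/(2r^{7/2})\quad(z\in Z), \]
under the Frobenius inner product. Sample a coloring from Lemma~\ref{lem:color} with $M=kN$, $\gamma=1/(k2^k)$, $\lambda=r^{-5}$ and $R=R_{|K|}$. Its hypotheses are checked in Appendix~\ref{sec:params}. Each $I$-cell of weight zero gets a color of its own.

A token $(i,a)\in c$ takes the color of its $I$-cell if $i\in I$, and of its $J$-cell otherwise. For every $I'\subseteq K$, we divide every $I'$-cell in $c$ according to these colors. Each part inherits the subspace and erased set of the cell it came from. The partitions remain nested.

\begin{algorithm}[t]
\caption{Generating tests for sparse halfspaces}\label{alg:main}
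\begin{algorithmic}[1]
\STATE Initialize the cells and run $\Clean(1)$. Abort if more than $k2^kN$ splits occur.
\STATE \textbf{Procedure} $\Clean(\ell)$: if $\ell=k+1$, return. Otherwise:
\STATE Run $\Clean(\ell+1)$.
\FOR{$r_\ell^2-1$ rounds}
\STATE \label{line:draw} Draw an action. Each ordered pair $(I,J)$ of incomparable sets with $|I|=\ell$ has probability $r_\ell^{-5}$, and the remaining probability goes to ``proceed''.
\STATE If a pair $(I,J)$ was drawn, run $\Split(I,J)$ and go back to line~\ref{line:draw}.
\STATE Run $\Lift(\ell)$, then $\Clean(\ell+1)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance guarantees}

\begin{theorem}\label{thm:main}
There is a numerical constant $C$ such that the following holds. Let $2\le k\le t$ and
\[ m=\Big\lceil\exp\!\big(2^{Ck^2}\ln^k(tB\ln d)\big)\Big\rceil. \]
There is a learner that, for every $D$ that is $t$-sparse realizable with precision $B$, outputs with probability $1-\delta$ a classifier of error at most $\epsilon$. It uses $n=O\big(\frac{m^3}\epsilon\ln^2\frac m{\epsilon\delta}\big)$ labeled examples. Training, and evaluating the classifier at a point, take time $d^{O(t/k)}\poly(n)$.
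\end{theorem}

Substituting $B=O(t(b+\ln t))$ gives the bound in the introduction. Taking $k$ to be a large constant, or $k=t$, gives the following.

\begin{corollary}
Consider $t$-sparse halfspaces over $b$-bit integer features, under arbitrary distributions, with constant $\delta$.
\begin{enumerate}
\item For every fixed $\alpha>0$, they can be learned from $n=\exp(\polylog(tb\ln d))\cdot\tilde O(\frac1\epsilon)$ labels in time $d^{\alpha t+O(1)}\poly(n)$.
\item If $b=\polylog(d)$ and $t\le c\sqrt{\ln\ln d}$ for a small numerical constant $c$, they can be learned from $d^{o(1)}\cdot\tilde O(\frac1\epsilon)$ labels in time $\poly(d,\frac1\epsilon)$.
\end{enumerate}
\end{corollary}

Since Theorem~\ref{thm:main} holds for every distribution, it also applies inside the sampling regions of a margin-based active learner. The next corollary is proved in Appendix~\ref{sec:active}.

\begin{corollary}\label{cor:active}
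Suppose $D_X$ is log-concave with mean zero and a known covariance of condition number $\kappa<\infty$, and $y=\sign(u\cdot x)$ for a $t$-sparse $u\neq0$. For $2\le k\le t$, there is an active learner that outputs a halfspace of error at most $\epsilon$ with probability $0.9$. It queries $n'=\exp\big(2^{O(k^2)}\ln^k(t\ln\frac{d\kappa}\epsilon)\big)$ labels and runs in time $d^{O(t/k)}\poly(n',\frac1\epsilon)$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

The theorem rests on the following guarantee for Algorithm~\ref{alg:main}.

\begin{lemma}\label{lem:tests}
Algorithm~\ref{alg:main} runs in time $\poly(N,m)$ and outputs at most $N^2m$ tests. For every $y$ satisfying~\eqref{eq:target}, with probability at least $1/(2N)$ some test fires on $y$.
\end{lemma}

To prove it, fix $y$ and a decomposition~\eqref{eq:target}. Initially, for each $I$, the tokens $(i,a_i)$ with $i\in I$ lie in a single $I$-cell, which we call $c_I$. Say that an incomparable pair $(I,J)$ is {\em linked} if $(c_I,c_J)$ would be an edge in $\Split(I,J)$. A run is {\em on track} if every draw made in line~\ref{line:draw} of $\Clean(\ell)$, for every $\ell$, has the following outcome.
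\begin{itemize}
\item If no pair with $|I|=\ell$ is linked, the action is ``proceed''.
\item Otherwise the action is the first such pair, in a fixed order, and the edge $(c_I,c_J)$ has positive gain in the resulting split.
\end{itemize}
In such a split all tokens $(i,a_i)$ with $i\in I\cup J$ get the same color. Hence all the cells $c_{I'}$ remain well defined while the run is on track. Appendix~\ref{sec:run} proves two supporting lemmas.

\begin{lemma}\label{lem:track}
With probability at least $1/(2N)$, the run completes on track.
\end{lemma}

\begin{lemma}\label{lem:fire}
Every run that completes on track outputs a test that fires on $y$.
\end{lemma}

Together with the size bounds in Appendix~\ref{sec:params}, these give Lemma~\ref{lem:tests}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em Distinguishing.} Given $m$ examples with labels, run Algorithm~\ref{alg:main} independently $5N$ times, and accept if some test fires. True labels are accepted with probability at least $1-e^{-5/2}\ge0.9$. The tests do not depend on the labels. So by Hoeffding's inequality and the choice of $\tau$, uniformly random labels are accepted with probability at most $5N^3m\cdot2e^{-\tau^2/2}=0.1$.

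{\em Weak learning.} Let $D'$ be any reweighting of a sample from $D$. Let $\xi_j$ be the acceptance probability on $m$ draws from $D'$, when the first $j$ keep their labels and the rest get random labels. Then $\xi_m-\xi_0\ge0.8$.

Choose $j\in[m]$ uniformly. Fill the positions before $j$ with correctly labeled draws and those after $j$ with randomly labeled draws, and fix the coins of the distinguisher. Let $\mathrm{acc}(x,y)\in\{0,1\}$ be its answer when $(x,y)$ is placed at position $j$. Put $f(x)=\mathrm{acc}(x,1)-\mathrm{acc}(x,-1)$, so that $yf(x)=\mathrm{acc}(x,y)-\mathrm{acc}(x,-y)$. Given $j$, the expectation of $\E_{D'}[yf(x)]$ is $2(\xi_j-\xi_{j-1})$. Its overall expectation is thus at least $1.6/m$. As $|f|\le1$, we have $\E_{D'}[yf(x)]\ge1/m$ with probability at least $0.6/m$.

{\em Boosting.} Draw $n$ examples and run $T=\lceil4m^2\ln n\rceil+1$ rounds. In round $q$, let $D'$ weight the examples in proportion to $\exp(-\frac ym\sum_{q'<q}f_{q'}(x))$. Make $T'=\lceil2m\ln(2T/\delta)\rceil$ independent attempts at weak learning, and keep an $f_q$ with $\E_{D'}[yf_q(x)]\ge1/m$. With probability $1-\delta/2$ every round succeeds. Since $e^z\le1+z+\frac34z^2$ for $|z|\le1$, each round multiplies the total weight by at most $1-\frac1{4m^2}$. The total weight starts at $n$ and ends below $1$, so $\sign(\sum_qf_q)$ is correct on the whole sample.

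{\em Generalization.} The positions $j$, the random labels and the distinguisher's coins for all attempts can be drawn before the data. Condition on them. The final classifier is then described by one attempt number and at most $m$ sample indices per round. There are at most $(T'n^m)^T$ descriptions, and the classifier given by a fixed description depends on at most $mT$ examples. So the probability that some description gives a consistent classifier of error above $\epsilon$ is at most $(T'n^m)^Te^{-\epsilon(n-mT)}$. This is at most $\delta/2$ for the stated $n$. The running time is $\poly(N,n)$, and $N\le d^{2t/k}$.
\end{proof}

\section{Conclusions and future work}

We have shown that sparse halfspaces can be learned from quasi-polynomially many labels, under every distribution, with an arbitrarily small constant fraction of the exponent of exhaustive search. This does not give the polynomial time learner with $\poly(t,\ln d)$ labels asked about by \citet{F14}, and our constants are far too large for practical use. We leave the following questions.
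\begin{itemize}
\item Can time $d^{\alpha t}$ be achieved with $\poly(t,\ln d,b)$ labels? Our quasi-polynomial loss comes from the walk length in Lemma~\ref{lem:color}.
\item Can the dependence on the precision $B$ be removed?
\item Can the algorithm tolerate a constant rate of bounded noise?
\end{itemize}

\appendix

\section{Choices of parameters}\label{sec:params}

With $m$ as in Theorem~\ref{thm:main}, set
\begin{gather*}
\beta=2^{k+2},\qquad \eta=\beta^{-k-2},\qquad \tau=\sqrt{2\ln(100N^3m)},\qquad r_1=\lceil\eta^{-4}(s+1)B'\tau^2\rceil,\\
\gamma=\frac1{k2^k},\qquad h=\lceil\gamma^{-1}\ln\ln(4kN)\rceil,\qquad \zeta=1600h/\gamma,\\
R_j=r_{j-1}^{\zeta},\qquad r_j=r_{j-1}^{\zeta+6}\quad(2\le j\le k),\qquad \theta_j=\frac{\eta^2}{2^{k+1}r_j}\quad(1\le j\le k).
\end{gather*}
Let $\Lambda=\ln(tB\ln d)\ge1$. Then $\zeta+6=2^{O(k)}\Lambda$, and $\ln r_1=O(k^2+\Lambda+\ln\ln m)=O(Ck^2\Lambda)$. Hence $8\ln r_k\le C2^{C'k^2}\Lambda^k$ for a constant $C'$ that does not depend on $C$. For large enough $C$ we therefore have
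\begin{equation}\label{eq:m}
m\ge r_k^8.
\end{equation}

\begin{lemma}\label{lem:size}
Every run has fewer than $r_j^4$ lifts at levels $1,\ldots,j$. At all times, every cell $c$ of level $j$ satisfies $\dim L_c\le r_j$ and $|O_c|\le r_j^7$.
\end{lemma}
\begin{proof}
There are at most $(r_\ell^2-1)\prod_{i<\ell}r_i^2$ lifts at level $\ell$. Summing over $\ell\le j$ gives $\prod_{i\le j}r_i^2-1<r_j^4$.

At level $1$ the dimension is at most $s+1\le r_1$. At level $j\ge2$ it grows only in lifts at lower levels. Each such lift adds the ranges of at most $2^k$ projectors $H_{I,c}$. By induction each has rank at most $R_j\tr S_{I,c}\le R_jr_{j-1}$. So $\dim L_c\le r_{j-1}^4\,2^kR_jr_{j-1}\le r_j$.

The subspace of a cell of level $j$, followed back through splits, changes only in lifts at levels at most $j$. It thus takes at most $r_j^4$ values. Since $\sum_p\|P_ce_p\|^2\le r_j$, each value erases at most $r_j^3$ rows.
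\end{proof}

There are at most $k2^kN$ cells. By Lemma~\ref{lem:size} and~\eqref{eq:m}, a run outputs at most $r_k^5(k2^kN)^2\le N^2m$ tests, and takes time $\poly(N,m)$.

We can now check the hypotheses of Lemma~\ref{lem:color} in $\Split(I,J)$. Both $|I|$ and $|J|$ are less than $|K|$, so Lemma~\ref{lem:size} shows that all $\psi_v$ and $\psi_z$ have norm at most $1$. They are positive semidefinite, so their inner products are nonnegative. Positive weights are at least $1/N$, and $R_{|K|}=\lambda^{-320h/\gamma}$. Finally, $QS_{I,c}Q$ has trace at most $r$ and eigenvalues at most $1/R_{|K|}$, so
\[ \|\E_{v\sim\pi}\psi_v\|_F^2=\|QS_{I,c}Q\|_F^2/r\le1/R_{|K|}. \]

\section{Guarantees for a single run}\label{sec:run}

\subsection{Proof of Lemma~\ref{lem:track}}

While the run is on track, define
\[ W=\prod_K\prod_{i\in K}|c_K|_i^{\gamma}\in[1,N]. \]
Consider a split $(I,J)$ in which $(c_I,c_J)$ has gain $w^{-\gamma}-1>0$. It multiplies $|c_{I\cup J}|_{\min I}$ by $w<1$, and increases none of the numbers $|c_K|_i$. So it multiplies $1/W$ by at least $w^{-\gamma}$. It also decreases the integer $\sum_K\sum_{i\in K}|c_K|_i\le k2^kN$. In particular, a run that is on track is never aborted.

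At a draw, let $\varphi$ be the product of $1-4^kr_\ell^{-5}$ over all lifts still to be performed, where $\ell$ is the level of the lift. We claim that, from any draw reached on track, the run completes on track with probability at least $\varphi/W$. We use induction on the number of remaining lifts, and then on $\sum_K\sum_{i\in K}|c_K|_i$. After the last lift the probability is $1\ge1/W$.

Consider a draw at level $\ell$. If no pair with $|I|=\ell$ is linked, ``proceed'' has probability at least $1-4^kr_\ell^{-5}$ and the lift leaves $W$ unchanged, so the claim follows. Otherwise the required pair $(I,J)$ has probability $r_\ell^{-5}$. By Lemma~\ref{lem:color}, the expected gain of $(c_I,c_J)$ is at least $r_{|I\cup J|-1}^5\ge r_\ell^5$. The probability of completing on track is therefore at least
\[ r_\ell^{-5}\cdot\E[\text{gain}]\cdot\varphi/W\ge\varphi/W. \]
This proves the claim. At the first draw, Lemma~\ref{lem:size} gives $\varphi\ge1-k4^k/r_1\ge\frac12$. \qed

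\subsection{Proof of Lemma~\ref{lem:fire}}

Suppose for contradiction that a run completes on track and no test fires on $y$. In the analysis we maintain vectors $g_I\in L_{c_I}$, called {\em terms}, such that
\begin{equation}\label{eq:inv}
\sum_Ig_I(p)=G_p\qquad\text{for all }p\notin O:=\bigcup_IO_{c_I}.
\end{equation}
Initially $g_{\{i\}}=g_i$ and the other terms are zero. Splits change neither the terms nor $O$.

In $\Lift(\ell)$, for every $I$ of size $\ell$ and $K\supsetneq I$, we add $2^{-k-1}(P_{c_K}+H_{I,c_K})g_I$ to $g_K$. We then replace $g_I$ by $(\Id-A_{c_I})g_I$. The new terms lie in the new subspaces. By~\eqref{eq:A}, their sum changes only on $O$. Since $O$ only grows, \eqref{eq:inv} is preserved. Also, $0\preceq A_{c_I}\preceq\Id$ implies
\begin{equation}\label{eq:contract}
\|(\Id-A_{c_I})g_I\|^2\le\|g_I\|^2-\ip{g_I}{A_{c_I}g_I}.
\end{equation}

The next lemma is the only place where we use that no test fires. It shows that a dominant term must shrink.

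\begin{lemma}\label{lem:progress}
Consider the moment before $\Lift(\ell)$. Let $|I|=\ell$ and $\mu=\|g_I\|>0$. Suppose that all terms of level less than $\ell$ have norm at most $\mu/\beta$, and all terms have norm at most $\beta^{k-1}\mu$. Then $\ip{g_I}{A_{c_I}g_I}\ge\theta_\ell\mu^2/4$.
\end{lemma}
\begin{proof}
Write $v=c_I$, $F=F_v$ and $\rho=\rho_v$, and suppose the conclusion fails. By the definition of $F$ we have $\ip{g_I}{A_vg_I}\ge\theta_\ell\|g_I-Fg_I\|^2$, so $\|Fg_I\|\ge\frac34\mu$. The unit vector $f=Fg_I/\|Fg_I\|$ then satisfies
\[ \ip f{g_I}\ge\tfrac34\mu\qquad\text{and}\qquad|f(p)|\le\rho(p)\ \text{ for all }p. \]
We also have $\tr(FA_vF)\le r_\ell\theta_\ell=2^{-k-1}\eta^2$. Hence
\begin{equation}\label{eq:small}
\|\Pi F\|_F\le\eta\qquad\text{for each projector $\Pi$ that appears in~\eqref{eq:A}.}
\end{equation}

{\em Step 1: $F$ barely meets the other cells.} We claim that
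\begin{equation}\label{eq:sep}
\|E_{c_J}F\|_F\le2\eta\ \text{ for all }J,\qquad\|P_{c_J}F\|_F\le2\eta\ \text{ for all }J\not\subseteq I.
\end{equation}
For $J\supseteq I$ this follows from~\eqref{eq:small}.

Suppose $J$ is incomparable with $I$. Put $K=I\cup J$, $r=r_{|K|-1}$, $H=H_{I,c_K}$ and $Q=\Id-H$. The run is on track, so $(I,J)$ is not linked. For $\Pi\in\{P_{c_J},E_{c_J}\}$ this gives
\[ \|\Pi QF\|_F^2\le\|\Pi QP_v\|_F^2\le2r^4\ip{\psi_v}{\psi_{c_J}}<2/r\le\eta^2. \]
Therefore $\|\Pi F\|_F\le\|HF\|_F+\|\Pi QF\|_F\le2\eta$.

Finally suppose $J\subsetneq I$. Outside $O_v$, the erasure rule gives $\rho(p)^2\le\|P_ve_p\|^2\le r_\ell^{-2}$. So
\[ \|E_{c_J}F\|_F^2=\sum_{p\in O_{c_J}}\rho(p)^2\le\|E_vF\|_F^2+r_{\ell-1}^7r_\ell^{-2}\le2\eta^2. \]
This proves~\eqref{eq:sep}. Summing its first part over $J$ gives
\begin{equation}\label{eq:O}
\|f\one_O\|\le\|\rho\one_O\|\le2^{k+1}\eta.
\end{equation}

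{\em Step 2: using the tests.} Fix $J$. Let $z=c_J$, $\Omega=[m]\setminus(O_v\cup O_z)$ and $j=\max(\ell,|J|)$. Consider the two functions $\rho(p)^2$ and $\|P_ze_p\|^2$. By the erasure rule, one of them is at most $r_j^{-2}$ on $\Omega$, and the other has sum at most $r_j$. Let $e$ range over the chosen orthonormal basis of $L_z$. Since no test fires,
\[
\|P_z(y\rho\one_\Omega)\|^2=\sum_e\ip{\rho e\one_\Omega}{y}^2
\le\tau^2\sum_{p\in\Omega}\rho(p)^2\|P_ze_p\|^2\le\frac{\tau^2}{r_j}\le\eta^2.
\]
Write $\bar O=[m]\setminus O\subseteq\Omega$. Using the last display and~\eqref{eq:O}, we obtain
\[
\ip{y\rho\one_{\bar O}}{g_J}\le(1+2^{k+1})\eta\|g_J\|,\qquad
\ip{f\one_{\bar O}}{g_J}\ge\ip f{g_J}-2^{k+1}\eta\|g_J\|.
\]

{\em Step 3: the contradiction.} For every row $p$ we have $(y_p\rho(p)-f(p))G_p\ge0$, because $y_pG_p=|G_p|$ and $|f(p)|\le\rho(p)$. Summing over $p\in\bar O$ and using~\eqref{eq:inv} and Step~2,
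\[ 0\le\sum_J\ip{(y\rho-f)\one_{\bar O}}{g_J}\le-\sum_J\ip f{g_J}+(1+2^{k+2})\eta\sum_J\|g_J\|. \]
In $\sum_J\ip f{g_J}$, the set $J=I$ contributes at least $\frac34\mu$. The sets $J\subsetneq I$ contribute at least $-2^k\mu/\beta=-\frac14\mu$ in total. By~\eqref{eq:sep}, every other $J$ contributes at least $-2\eta\|g_J\|$. Hence
\[ 0\le-\tfrac12\mu+2^{k+3}\eta\cdot2^k\beta^{k-1}\mu=-\tfrac12\mu+2^{-k-3}\mu<0, \]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:clean}
Let $1\le\ell\le k+1$. Suppose that, when $\Clean(\ell)$ is called, all terms have norm at most $\Gamma_\ell:=\beta^{(k+1)(\ell-1)}2^{B'}$. Let $\sigma$ be the maximum of $\beta^{-k-1}$ and the norms of the terms of level less than $\ell$. When the call returns, all terms have norm at most $\beta^{k+1-\ell}\sigma$.
\end{lemma}
\begin{proof}
We use downward induction on $\ell$. The case $\ell=k+1$ is immediate, so let $\ell\le k$. During the call, terms of level less than $\ell$ do not change. By~\eqref{eq:contract}, the norms of the terms of level $\ell$ do not increase. Let $\mu\le\Gamma_\ell$ denote the current largest of these norms.

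The inductive hypothesis applies to the first call of $\Clean(\ell+1)$. Whenever it applies, it shows that afterwards all terms have norm at most
\begin{equation}\label{eq:inner}
\beta^{k-\ell}\max(\sigma,\mu).
\end{equation}
The following lift adds at most $\mu$ to any norm, which leaves all norms at most $\Gamma_{\ell+1}$. So the hypothesis applies to every inner call. Thus~\eqref{eq:inner} holds before every $\Lift(\ell)$, and when $\Clean(\ell)$ returns.

If $\mu\ge\beta\sigma$ before a lift, Lemma~\ref{lem:progress} applies to a largest term of level $\ell$. By~\eqref{eq:contract}, the lift multiplies its norm by at most $e^{-\theta_\ell/8}$. There are at most $2^k$ terms, and $\ln(\Gamma_\ell/\sigma)\le B'+(k+2)^3$. The number of such lifts is therefore at most
\[ 2^k\Big(1+\frac8{\theta_\ell}\big(B'+(k+2)^3\big)\Big)<r_1r_\ell-1\le r_\ell^2-1. \]
So $\mu<\beta\sigma$ at the end of the call, and~\eqref{eq:inner} gives the claim.
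\end{proof}

By~\eqref{eq:target}, Lemma~\ref{lem:clean} applies to $\Clean(1)$, with $\sigma=\beta^{-k-1}$. At the end of the run every term has norm at most $1/\beta$, so $\|\sum_Ig_I\|\le\frac14$. By Lemma~\ref{lem:size} and~\eqref{eq:m}, $|O|\le2^kr_k^7<m$. Any row $p\notin O$ has $|G_p|\le\frac14$ by~\eqref{eq:inv}, contradicting $y_pG_p\ge1$. This proves Lemma~\ref{lem:fire}. \qed

\section{Proof of the coloring lemma}\label{sec:color}

Define the {\em value} of an edge to be $w^{-\gamma}$ if its ends have the same color, and $0$ otherwise. Values lie in $[0,M]$, and exceed gains by at most $1$. The assumption on $R$ gives
\begin{equation}\label{eq:R}
R^{\gamma/32}\ge\lambda^{-10h}\ge256h\lambda^{-2h}.
\end{equation}

It suffices to show that, for every distribution $\nu$ on edges, we can sample a coloring whose expected $\nu$-average value is at least $2R^{\gamma/32}$. Indeed, run Hedge over the at most $M^2$ edges, with values as losses, sampling such a coloring in each round. After $O(M^2\ln M)$ rounds its average regret against every edge is at most $1$. The coloring of a uniformly random round then gives every edge expected gain at least $2R^{\gamma/32}-2\ge1/\lambda$.

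\paragraph{Comparing marginals.}
Let $\nu_U$ be the marginal of $\nu$ on $U$. The set $U_+=\{\nu_U>R^{1/4}\pi\}$ has $\pi$-mass at most $R^{-1/4}$. If $\nu_U(U_+)\ge\frac12$, give $U_+\cup Z$ one color and the remaining vertices another. The average value is then at least $\frac12R^{\gamma/4}$, which suffices.

Otherwise $U_0=\{\pi/4\le\nu_U\le R^{1/4}\pi\}$ has $\nu_U$-mass at least $\frac14$. Let $\nu'$ be $\nu$ conditioned on the endpoint in $U$ lying in $U_0$. Its marginal $\omega$ satisfies $\pi/4\le\omega\le4R^{1/4}\pi$ on $U_0$. Since inner products within $U$ are nonnegative,
\begin{equation}\label{eq:spread}
\|\E_{v\sim\omega}\psi_v\|^2\le16R^{-1/2}.
\end{equation}

\paragraph{A walk that remembers its start.}
Let $v_0,\ldots,v_{2h}$ be the random walk on the bipartite graph weighted by $\nu'$, started from $v_0\sim\omega$. Each step traverses an edge with law $\nu'$. Put $X=\ip{\psi_{v_0}}{\psi_{v_{2h}}}\in[0,1]$.

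Regard $\psi$ as a vector-valued function in $L^2(\omega)$, of norm at most $1$. Let $\mathcal T$ be the operator $(\mathcal T\psi)(z)=\E[\psi_{v_0}\mid v_1=z]$. Then $\|\mathcal T\psi\|\ge\E\ip{\psi_{v_0}}{\psi_{v_1}}\ge\lambda$. The two-step operator $\mathcal T^*\mathcal T$ is positive semidefinite, so Jensen's inequality over its spectrum gives
\[ \E X=\ip\psi{(\mathcal T^*\mathcal T)^h\psi}\ge\|\mathcal T\psi\|^{2h}\ge\lambda^{2h}. \]

Let $q_j(u\mid v)=\P(v_0=u\mid v_j=v)$ and $\Delta_j=q_j(v_0\mid v_j)/\omega(v_0)$. By the Markov property, the law of $(v_0,v_j,v_{2h})$ has density $\Delta_j$ with respect to the law in which $v_0\sim\omega$ is independent of $(v_j,v_{2h})$. So~\eqref{eq:spread} gives
\[ \E\big[X\cdot\one\{\Delta_j<R^{1/4}\}\big]\le R^{1/4}\cdot16R^{-1/2}=16R^{-1/4}. \]
By~\eqref{eq:R}, the sum of these bounds over $0\le j\le2h$ is at most $\lambda^{2h}/2$. As $X\le1$, the event $\mathcal E$ that $\Delta_j\ge R^{1/4}$ for all $j$ has probability at least $\lambda^{2h}/2$.

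We have $\Delta_0\le4M$ and $(1-\gamma/2)^{2h}\ln(4M)\le1$, whereas $\ln\Delta_{2h}>1$ on $\mathcal E$. So on $\mathcal E$ some $j<2h$ satisfies $\Delta_{j+1}\ge\Delta_j^{1-\gamma/2}$. Since $(1-\gamma/2)(1+\gamma)-1\ge\gamma/4$, this $j$ has
\begin{equation}\label{eq:Y}
Y_j:=\min(\Delta_j,\Delta_{j+1})^{1+\gamma}/\Delta_j\ge\Delta_j^{\gamma/4}\ge R^{\gamma/16}.
\end{equation}

\paragraph{Rounding.}
Choose $j\in\{0,\ldots,2h-1\}$ uniformly. Vertices outside the support of $\nu'$ get colors of their own. Each other vertex $v$ receives a distribution $q_v$ on $U_0$. It is $q_j(\cdot\mid v)$ if $v$ is on the side visited at time $j$, and $q_{j+1}(\cdot\mid v)$ otherwise. Draw independent uniform points $(u,\varsigma)$ from $U_0\times[0,1]$, and color $v$ by the first point with $\varsigma\le q_v(u)$. The levels $q_v(u)$ cut $U_0\times[0,1]$ into $O(M^2)$ intervals, and only the order in which these are first hit matters. So the coloring can be sampled in polynomial time.

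For every $u$ we have $\sum_{v\in U_0}\omega(v)q_v(u)=\omega(u)$. By Markov's inequality, the color class of a point $(u,\varsigma)$ has $\omega$-mass at most $\omega(u)/\varsigma$. Its $\pi$-mass is thus at most $4\omega(u)/\varsigma$.

Fix an edge $(v,z)$ in the support of $\nu'$, and let $q=\min(q_v,q_z)$. The first point accepted by either end is uniform on a set of measure at most $2$. Both ends accept it if $\varsigma\le q(u)$. The expected value of the edge is therefore at least
\[
\frac12\sum_u\int_0^{q(u)}\Big(\frac\varsigma{4\omega(u)}\Big)^\gamma d\varsigma
\ \ge\ \frac18\sum_uq(u)\Big(\frac{q(u)}{\omega(u)}\Big)^\gamma.
\]
Given $(v_j,v_{j+1})$, the law of $v_0$ is $q_j(\cdot\mid v_j)$. Hence the $\nu'$-average of the right side is $\frac18\E Y_j$. Now average over $j$, use~\eqref{eq:Y}, and account for the conditioning on $U_0$. The expected $\nu$-average value is at least
\[ \frac14\cdot\frac18\cdot\frac1{2h}\cdot\frac{\lambda^{2h}}2\cdot R^{\gamma/16}\ge2R^{\gamma/32}, \]
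by~\eqref{eq:R}. This proves Lemma~\ref{lem:color}. \qed

\section{Proof of Corollary~\ref{cor:active}}\label{sec:active}

We use the following guarantee of Algorithm~1 of \citet{Z18}, run with sparsity parameter $d$. It is established in Appendices A, B and D of that paper, following \citet{ABL17}. Suppose $D_X$ is isotropic log-concave. The algorithm runs in time $\poly(d,\frac1\epsilon)$ and has $k_0=O(\ln\frac2\epsilon)$ epochs. Each epoch requests labels for draws from $D_X$ conditioned on a region of mass $\Omega(\epsilon)$. Suppose that in each epoch the labels come from a rule, fixed at the start of that epoch, whose conditional error against $\sign(u\cdot x)$ in the region is at most a numerical constant $\mu_2>0$. Then with probability $0.95$ the output halfspace has error at most $\epsilon$.

Run this algorithm on $\Sigma^{-1/2}x$, where $\Sigma$ is the covariance. At the start of each epoch, apply Theorem~\ref{thm:main} to the conditional distribution in the original coordinates, with error $\mu_2/2$ and $\delta=1/(100k_0)$. Use the resulting classifier to answer all label requests of the epoch.

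It remains to choose the precision. Normalize $u^\top\Sigma u=1$. Then $\E\sum_i|u_ix_i|\le\sqrt{t\kappa}$, and $u\cdot x$ is log-concave with unit variance, so its density is at most $1$. Hence, in a region of mass $\Omega(\epsilon)$, the event
\[ |u\cdot x|\ge2^{-B/2}\qquad\text{and}\qquad\textstyle\sum_i|u_ix_i|\le2^{B/2} \]
fails with probability $\chi=O(\sqrt{t\kappa}\,2^{-B/2}/\epsilon)$. Conditioned on this event, Definition~\ref{def:r} holds with weights $2^{B/2}u$.

Let $\Lambda'=\ln(t\ln\frac{d\kappa}\epsilon)$ and $B=\lceil\exp(ck^2\Lambda')\rceil$, for a large constant $c$. The sample size $n$ in Theorem~\ref{thm:main} then satisfies $\ln n=2^{O(k^2)}(ck^2\Lambda')^k\le\sqrt B$. It follows that $\chi\le\min(\mu_2/2,\,1/(100nk_0))$. So, except with probability $0.01$, all training samples can be coupled with samples from the conditioned distributions. Except with a further probability $0.01$, every learned rule has error at most $\mu_2/2+\chi\le\mu_2$ in its region. The total number of label queries is $k_0n=\exp(2^{O(k^2)}(\Lambda')^k)$. \qed

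\end{document}
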